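# Change Detection in Multivariate Datastreams: The Worst-Case Detectability Loss Is $d^{4/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to notice that a known distribution on $\mathbb R^d$ has undergone an unknown rotation and translation of given magnitude. Alippi, Boracchi, Carrera and Roveri showed that such changes become harder to detect as $d$ grows when one monitors the log-likelihood of Gaussian data. We determine the extent of this *detectability loss* when both the detector and the distribution are arbitrary.

Let $\rho^2$ bound the product of the total variance and the Fisher information of the data, and put $D=d^2\log\rho$. For changes of magnitude $\delta$ and average run length $\gamma$, we prove that the optimal worst-case delay is $\Theta\big((D^{2/3}\log^{1/3}\gamma+\log\gamma)/\delta\big)$ over a wide range of these parameters. The exponent of $d$ is thus $4/3$, whereas Gaussian data suggest $1$ and covering arguments give $2$. The upper bound is attained by a clipped likelihood ratio and applies to general transformation groups. We also prove that every detector needs $\Omega(d)$ samples on every well-conditioned Gaussian mixture that is far from spherical.

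## 1 Introduction

A change-detection test inspects a datastream and raises an alarm when its distribution changes. If the distributions before and after the change are both known, the optimal delay is asymptotically determined by their Kullback–Leibler divergence, whatever the dimension [1]. Usually only the first of the two is available, and then the dimension matters.

Alippi et al. [2] isolated this effect by considering rotations and translations of constant magnitude. For Gaussian data, they proved that the signal-to-noise ratio of the log-likelihood is $O(1/d)$. They extended the argument to independent components, and observed a similar decay on Gaussian mixtures and real datasets. Other detectors and other families of distributions were left open.

Limits that hold for all detectors are well understood for Gaussian data. Testing the mean takes order $\sqrt d$ samples (see [3]), testing the covariance takes order $d$ [4], and online detection of mean changes is studied in [5]. For arbitrary distributions, the only general guarantees we know of are quadratic in $d$. Rigid motions have order $d^2$ parameters, so the covering method of Le Cam and Birgé [6, 7] uses about $d^2$ samples, enough to *learn* the new distribution. Canonne and Wimmer [8] proved that detecting an arbitrary permutation of $N$ points takes $\Theta(\log^2N)$ samples, which is again quadratic on a $d$-dimensional grid.

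In Section 3 we show that the true worst-case exponent is $4/3$, and we determine the dependence on the change magnitude and on the false-alarm rate as well (Theorem 1 and Corollary 1). The upper bound needs only finite variance and finite Fisher information. It follows from a fact of independent interest: a group of transformations with entropy $D$ can be tested with $O(D^{2/3})$ samples, whatever the distribution it acts on. The lower bound $\Omega(d^{4/3})$ already holds for a smooth density whose variance and Fisher information are comparable to those of a standard Gaussian. In Section 4 we return to the models of [2] and prove that no detector escapes detectability loss on them.

## 2 Monitoring a Multivariate Datastream

### 2.1 The Change Model

We adopt the model of [2]. The observations $x(t)\in\mathbb R^d$ are independent, and

$$
x(t)\sim\begin{cases}\phi_0& t<\tau\\ \phi_1& t\ge\tau\end{cases},\qquad \phi_1=\phi_0\circ g,\quad gx=Qx+v. \tag{1}
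$$

The density $\phi_0$ is known, positive and continuously differentiable. The change point $\tau$, the matrix $Q\in O(d)$ and the vector $v$ are unknown. A prime denotes transposition, and $c,C,d_0$ are positive absolute constants unless stated otherwise.

We constrain $\phi_0$ only through its *resolution*

$$
\rho(\phi_0)=\sqrt{\operatorname{tr}\operatorname{Cov}(\phi_0)\,J(\phi_0)},\qquad J(\phi_0)=\int\frac{|\nabla\phi_0|^2}{\phi_0},
$$

which compares the spread of the data with the scale of its details. Let $\mathcal P(d,\rho)$ be the set of densities with resolution at most $\rho$. A standard Gaussian has resolution $d$, the minimum allowed by the Cramér–Rao inequality. Any signal $y$ observed in independent $\mathcal N(0,I)$ noise has squared resolution at most $d^2+d\operatorname{tr}\operatorname{Cov}(y)$. Our bounds depend on $\rho$ only logarithmically.

### 2.2 The Considered Detectors

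A *test* is any, possibly randomized, decision rule applied to a window of $n$ samples. It has *level* $\alpha$ if it raises an alarm with probability at most $\alpha$ under $\phi_0$. Its *power* is the probability of an alarm under $\phi_1$. Throughout, $\alpha\le1/16$ and $\ell=\log(1/\alpha)$.

A *sequential detector* is any stopping time $\hat\tau$. Its *average run length* is $E\hat\tau$ when no change occurs. Its *delay* is Lorden's quantity [1],

$$
\sup_\tau\ \operatorname{ess\,sup}\ E\big[(\hat\tau-\tau+1)^+\mid x(1),\dots,x(\tau-1)\big].
$$

## 3 Theoretical Analysis

### 3.1 Change Magnitude

In [2] the magnitude is the symmetric divergence $\mathrm{sKL}(\phi_0,\phi_1)=\int(\phi_0-\phi_1)\log(\phi_0/\phi_1)$. For arbitrary densities this can be dominated by events too rare to be observed. We therefore use

$$
H^2(\phi_0,\phi_1)=1-\int\sqrt{\phi_0\phi_1}\ \le\ \tfrac18\,\mathrm{sKL}(\phi_0,\phi_1).
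$$

A test that knows $\phi_1$ needs order $1/H^2$ samples. The changes in our lower bound also satisfy $\mathrm{sKL}\le CH^2$, so that bound holds for both notions of magnitude.

### 3.2 Change Detectability

**Definition 1.** $N(\phi_0,\delta,\alpha)$ is the smallest $n$ for which some level-$\alpha$ test has power at least $1/2$ against every change (1) with $H^2(\phi_0,\phi_1)\ge\delta$.

Detectability loss is the growth of $N$ with $d$ at fixed $\delta$ and $\alpha$. We express it through the function

$$
\mathcal R(D)=\frac{D^{2/3}\ell^{1/3}+\ell}{\delta}.
$$

### 3.3 A Detector for Arbitrary Distributions

Our statistic averages clipped likelihood ratios over all possible changes. Clipping goes back to Huber [9], and bounded transforms of likelihood ratios underlie $\rho$-estimation [10]. Under no change the statistic may be far from zero, and we never evaluate its mean. Instead, we use the group structure to show that a change *increases* it by more than its fluctuations.

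Let a second-countable locally compact group $G$ act measurably on a $\sigma$-finite measure space, preserving the measure. Let $p$ be a positive probability density on that space. Let $w$ be a positive probability density with respect to a right Haar measure $dh$ on $G$, and suppose that

$$
\int_{\mathcal U}w(h)\,dh\ge e^{-D},\qquad \mathcal U=\{h:\ H^2(p,p\circ h)\le 1/240\}. \tag{2}
$$

For a window of size $m$, put $B=100+20D/m$ and let $[u]$ denote $u$ clipped to $[-B,B]$. Define

$$
u_h(x)=\frac12\log\frac{p(hx)}{p(x)},\qquad 
\mathcal T(x_1,\dots,x_m)=\log\int\exp\Big(\sum_{i=1}^m[u_h(x_i)]\Big)w(h)\,dh .
$$

**Proposition 1.** *Let $\varepsilon=\exp(-m/(128B^2))$. The test $\mathcal T>E_p\mathcal T+m/8$ has level $\varepsilon$. It has power at least $1-4\varepsilon$ against every $p\circ g$ such that*

$$
\int\sqrt{p\cdot(p\circ g)}\le e^{-2}\qquad\text{and}\qquad w(hg)\ge e^{-m/8}w(h)\ \text{ for all }h. \tag{3}
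$$

*Proof.* Replacing one sample changes $\mathcal T$ by at most $2B$. McDiarmid's inequality [11] then bounds the probability of each one-sided deviation of size $t$ by $\exp(-t^2/(2mB^2))$. Hence, under $p$,

$$
P(\mathcal T\ge E_p\mathcal T+m/8)\le\varepsilon,\qquad P(\mathcal T\le E_p\mathcal T-m/8)\le\varepsilon. \tag{4}
$$

This gives the level.

For the power, draw $x_1,\dots,x_m$ from $p$ and put $y_i=g^{-1}x_i$, so that $y_i\sim p\circ g$. With $U_i=\frac12\log(p(x_i)/p(y_i))$ we have

$$
u_{hg}(y_i)=u_h(x_i)+U_i\qquad\text{for every }h.
$$

For all real $u$ and $U$,

$$
[u+U]\ge[u]+\min(U,1)-\mathbf 1\{|u|>B-1\}.
$$

For $U\le0$ this holds because clipping is 1-Lipschitz. For $U>0$ it holds because clipping is nondecreasing and is the identity on $[-B,B]$.

Let $K_h=\#\{i:|u_h(x_i)|>B-1\}$, and let $\mu$ be the probability measure on $G$ proportional to $\exp(\sum_i[u_h(x_i)])w(h)\,dh$. Substitute $hg$ for $h$ in the integral defining $\mathcal T(y)$. Right invariance, (3) and Jensen's inequality give

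$$
\mathcal T(y)\ge\mathcal T(x)+\sum_i\min(U_i,1)-\frac m8-E_\mu K_h. \tag{5}
$$

We control the right-hand side with three estimates.

*(i)* By (3), $Ee^{-\min(U_i,1)}\le Ee^{-U_i}+e^{-1}\le e^{-2}+e^{-1}\le e^{-2/3}$. Markov's inequality gives $\sum_i\min(U_i,1)\ge m/2$, except with probability $e^{-m/6}$.

*(ii)* For $h\in\mathcal U$ we have $E_p(1-e^{u_h})^2\le1/120$, and so $P(u_h<-1)\le1/40$. Let $\xi(x)$ be the $w$-average of $\mathbf 1\{u_h(x)<-1\}$ over $h\in\mathcal U$. Hoeffding's inequality gives $\sum_i\xi(x_i)\le m/20$, except with probability $e^{-m/800}$. Restrict the integral to $\mathcal U$, apply Jensen's inequality, and use $[u]\ge-1-B\mathbf 1\{u<-1\}$. On the event just described,

$$
\mathcal T(x)\ge-D-m-Bm/20 .
$$

*(iii)* We have $\exp([u]+(B-1)\mathbf 1\{|u|>B-1\})\le1+e^{2u}$, and $E_pe^{2u_h}=1$. Therefore

$$
Z=\int\exp\Big(\sum_i[u_h(x_i)]+(B-1)K_h\Big)w(h)\,dh
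$$

has mean at most $2^m$. Thus $\log Z\le m$, except with probability $(2/e)^m$.

Each of the three exceptional probabilities is at most $\varepsilon$. By Jensen's inequality, (ii) and (iii),

$$
(B-1)E_\mu K_h\le\log Z-\mathcal T(x)\le2m+D+Bm/20\le0.12\,Bm .
$$

Hence $E_\mu K_h\le m/8$. Now (5) and (i) yield $\mathcal T(y)\ge\mathcal T(x)+m/4$, and the second bound in (4) completes the proof. ∎

The exponent $2/3$ is visible in this proof. The entropy of the group accounts for about $D/B$ clipped samples, and the fluctuations have size $B\sqrt m$. Both can be made small compared with $m$ once $m^{3/2}\gg D$.

**Proposition 2.** *Let $\rho\ge d\ge2$, $\delta\le1/2$ and $\phi_0\in\mathcal P(d,\rho)$. There is a level-$\alpha$ test on at most $C\,\mathcal R(d^2\log(\rho/\delta))$ samples that has power at least $1-\alpha$ against every change with $H^2\ge\delta$.*

*Proof.* Move the origin to the mean of $\phi_0$ and let $s^2=E|x|^2$. Group the samples into $m$ batches of size $k=\lceil2/\delta\rceil$. We apply Proposition 1 to $p=\phi_0^{\otimes k}$, with each rigid motion acting on all members of a batch. The first condition in (3) holds because $(1-\delta)^k\le e^{-2}$.

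The measure $dQ\,dv$ is right invariant, and we take $w(Q,v)\propto e^{-|v|/s}$. For $m\ge64$, the second condition in (3) then holds for every change with $|v|\le8s$.

To verify (2), put $\eta=1/(480k)$, $t=\eta^{3/2}/\rho$ and $\psi=\sqrt{\phi_0}$. Suppose that $h=(Q,v)$ satisfies $\|Q-I\|_{\rm op}\le t/2$ and $|v|\le ts$. Then $Q=e^A$ with $A$ skew-symmetric and $\|A\|_{\rm op}\le t$.

The maps $x\mapsto e^{rA}x+rv$, $0\le r\le1$, preserve volume. They move the points of the ball $\mathcal B=\{|x|\le s/\sqrt\eta\}$ at speed at most $2ts/\sqrt\eta$. Since $\|\nabla\psi\|_2=\sqrt J/2$, Minkowski's inequality gives

$$
\|(\psi\circ h-\psi)\mathbf 1_{\mathcal B}\|_2\le t\rho/\sqrt\eta=\eta .
$$

The ball has probability at least $1-\eta$, so $H^2(\phi_0,\phi_0\circ h)\le2\eta$. Hence $H^2(p,p\circ h)\le2k\eta=1/240$, that is, $h\in\mathcal U$.

By the usual volume argument, $O(d)$ has a $(t/2)$-net of size at most $(1+4/t)^{d^2}$ in operator norm. Under $w$, the variable $|v|/s$ has a Gamma distribution of shape $d$. Therefore $\mathcal U$ has $w$-mass at least $(1+4/t)^{-d^2}e^{-1}(t/d)^d$, and (2) holds with $D=Cd^2\log(\rho/\delta)$. Since $m/B^2\ge c\min(m,m^3/D^2)$, the choice $m=\lceil C(D^{2/3}\ell^{1/3}+\ell)\rceil$ gives $\varepsilon\le\alpha/4$.

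To handle $|v|>8s$, we also raise an alarm when at least half of the $n=mk$ samples satisfy $|x|>4s$. Each sample does so with probability at most $1/16$ under $\phi_0$, and at least $15/16$ under such a change. By Hoeffding's inequality, both errors of this rule are at most $e^{-n/3}\le\alpha/4$. ∎

### 3.4 A Distribution That Hides Its Changes

The lower bound combines two known devices. One is an oscillation along a hidden direction, as in the "parallel pancakes" of [12, 13]. The other is a cascade that moves probability between consecutive levels, as in [8]. Here a single orthogonal matrix must perform the whole cascade, and this constraint produces the exponent $4/3$.

Fix $M\ge4$, $0<\theta\le1/4$ and an integer $1\le L\le d/16$. Put $R=\lfloor d/(16L)\rfloor$ and $q=d-1-(L+1)R$, so that $q\ge3d/4\ge8R$. Write

$$
x=(a,b,z_1,\dots,z_L,y),\qquad a\in\mathbb R,\quad b,z_i\in\mathbb R^R,\quad y\in\mathbb R^q,
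$$

and let $\nu$ be the standard Gaussian density. Define

$$
\sigma(z)=1+\tfrac12\sin(Mb'z),\qquad \Pi_j=\prod_{i=1}^j\sigma(z_i),\qquad \lambda_j=\frac2{L+1}\sin^2\frac{\pi j}{L+1}.
$$

Here $\Pi_0=1$, $\lambda_0=\lambda_{L+1}=0$ and $\sum_{j=1}^L\lambda_j=1$. Since the sine is odd, $E_\nu[\Pi_j\mid b]=1$.

Let $f(a)=\frac12e^{-a^2/(2\omega^2)}$, with $\omega$ chosen so that $E_\nu f=\omega/(2\sqrt{1+\omega^2})=\theta$. The pre-change density is

$$
\phi_0=\nu\cdot(1-f+f\Psi),\qquad \Psi=\sum_{j=1}^L\lambda_j\Pi_j . \tag{6}
$$

In words, a fraction $\theta$ of the samples carry an oscillation in their first $j$ blocks, where $j$ is random.

Let $W$ be an $R\times q$ matrix with orthonormal rows, and let the rows of $W_\perp$ complete them to an orthonormal basis. Consider the orthogonal map

$$
g_Wx=\big(a,\ b,\ Wy,\ z_1,\dots,z_{L-1},\ (z_L,W_\perp y)\big).
$$

The corresponding post-change density is

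$$
\phi_W=\phi_0\circ g_W=\nu\cdot\big(1-f+f\,\sigma(Wy)\,\Psi^-\big),\qquad \Psi^-=\sum_{j=1}^L\lambda_j\Pi_{j-1}.
$$

Thus one oscillation has left the visible blocks and moved to an unknown subspace. A detector can notice that $j$ has dropped by one, which takes about $L^2$ samples. It can also search for $W$, which takes about $Rq\asymp d^2/L$ samples. The two costs balance at $L\asymp d^{2/3}$, and Proposition 3 shows that no other strategy does better.

The following routine estimates are proved in the Appendix.

**Lemma 1.** *For every $W$, we have $H^2(\phi_0,\phi_W)\ge\theta/500$ and $\mathrm{sKL}(\phi_0,\phi_W)\le3\theta$. Moreover, $E_{\phi_0}|x|^2=d$ and $J(\phi_0)\le M^2d+1/\theta$.*

**Proposition 3.** *Let $d\ge d_0$, $4\le M\le e^d$, $D=d^2\log M$ and $L=\lceil(D/\ell)^{1/3}/32\rceil$. If*

$$
n\theta\le10^{-6}\max(D^{2/3}\ell^{1/3},\ \ell),
$$

*then every level-$\alpha$ test on $n$ samples has power less than $1/2$ against some $\phi_W$.*

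*Proof.* For large $d$ we have $L\le D^{1/3}/16\le d/16$, so the construction applies. Let $P=E_W\phi_W^{\otimes n}$, with $W$ uniformly distributed. If a level-$\alpha$ test had power at least $1/2$ against every $\phi_W$, data processing would give $\mathrm{KL}(P,\phi_0^{\otimes n})\ge\ell/2-\log2\ge\ell/4$. It therefore suffices to prove

$$
\mathrm{KL}(P,\phi_0^{\otimes n})<\ell/4. \tag{7}
$$

If $\ell>D$, convexity and Lemma 1 bound the left side by $3n\theta<\ell/4$. From now on assume $\ell\le D$.

Let $\bar\phi=\nu\cdot(1-f+f\Psi^-)$. Then

$$
\phi_W=\bar\phi\cdot(1+\tfrac12\kappa S_W),\qquad \kappa=\frac{f\Psi^-}{1-f+f\Psi^-}\in[0,1],\qquad S_W=\sin(Mb'Wy).
$$

The ratio $\bar\phi/\phi_0$ depends only on $(a,b,z)$, whose law is the same under $\phi_W$ and $\bar\phi$. Hence

$$
\mathrm{KL}(P,\phi_0^{\otimes n})=n\,\mathrm{KL}(\bar\phi,\phi_0)+\mathrm{KL}(P,\bar\phi^{\otimes n}). \tag{8}
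$$

We bound both terms using $\mathrm{KL}\le\log(1+\chi^2)$.

*The cascade.* Since $\Psi^-\le2\Psi$, the triangle inequality in $\ell_2$ gives

$$
\frac{(\Psi^--\Psi)^2}{\Psi}\le6\big(\sqrt{\Psi^-}-\sqrt\Psi\big)^2\le6\sum_{j=0}^L\big(\sqrt{\lambda_{j+1}}-\sqrt{\lambda_j}\big)^2\Pi_j .
$$

Each squared difference is at most $2\pi^2/(L+1)^3$. Therefore

$$
\chi^2(\bar\phi,\phi_0)\le E_\nu\Big[f\,\frac{(\Psi^--\Psi)^2}{\Psi}\Big]\le\frac{120\,\theta}{L^2}. \tag{9}
$$

*The hidden subspace.* Let $\tilde W$ be an independent copy of $W$, and put $V=W-\tilde W$. Under $\bar\phi$, the vector $y$ is standard Gaussian and independent of the other coordinates. The product formula for sines gives

$$
E_y[S_WS_{\tilde W}]\le\tfrac12e^{-M^2|V'b|^2/2}.
$$

Also $\kappa^2\le\kappa$, and $E_{\bar\phi}[\kappa F(b)]=\theta E_\nu F(b)$ for every bounded $F$. It follows that

$$
\int\frac{\phi_W\phi_{\tilde W}}{\bar\phi}\le1+\frac{\theta\,\Theta}8,\qquad \Theta:=\det(I+M^2VV')^{-1/2}\le1 .
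$$

Consequently $1+\chi^2(P,\bar\phi^{\otimes n})\le E\exp(n\theta\,\Theta/8)$.

By invariance, take $W=[I\ \,0]$ and $\tilde W=(YY')^{-1/2}Y$, where $Y$ is an $R\times q$ standard Gaussian matrix. Let a subscript $2$ denote the last $q-R$ columns, and put

$$
\Lambda=\det(\tilde W_2\tilde W_2')=\det(Y_2Y_2')/\det(YY').
$$

Since $VV'\succeq\tilde W_2\tilde W_2'$, we have $\Theta\le M^{-R}\Lambda^{-1/2}$.

We use two standard facts [14]. The matrix $\tilde W$ is independent of $YY'$. Moreover, $\det(YY')$ is distributed as a product of independent $\chi^2$ variables with $q,q-1,\dots,q-R+1$ degrees of freedom, and likewise for $Y_2$ with $q-R$ in place of $q$. For $r=\lfloor q/8\rfloor$, these give

$$
E\Lambda^{-r}=\frac{E\det(Y_2Y_2')^{-r}}{E\det(YY')^{-r}}=\prod_{i=1}^R\prod_{j=1}^r\frac{q-i+1-2j}{q-R-i+1-2j}\le2^{Rr}.
$$

Put $X=R\log M$. By Markov's inequality, the event $\Lambda<M^{-R}$ has probability at most $(2/M)^{Rr}\le e^{-rX/2}$. Outside this event, $\Theta\le e^{-X/2}$.

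We have $r\ge d/16$, $R\ge d/(32L)$ and $L\le(D/\ell)^{1/3}$. Hence $n\theta\le D/(256L)\le2rX$. Also, $L\le D^{1/3}/16$ implies $X\ge d^{1/3}/2$. Since $r\le d$, for $d\ge d_0$ we obtain

$$
1+\chi^2(P,\bar\phi^{\otimes n})\le\exp\big(rXe^{-X/2}/4\big)+e^{-rX/4}\le\tfrac43 . \tag{10}
$$

Finally, $L\ge(D/\ell)^{1/3}/32$ gives $120\,n\theta/L^2\le\ell/8$, while $\log(4/3)<(\log16)/8\le\ell/8$. Thus (8)–(10) prove (7). ∎

### 3.5 Detectability Loss

**Theorem 1.** *Let $d\ge d_0$, $8d\le\rho\le e^{\sqrt d}$, $1/\rho\le\delta\le1/2$ and $\alpha\le1/16$. Then*

$$
c\,\mathcal R\big(d^2\log(\rho/d)\big)\ <\ \sup_{\phi_0\in\mathcal P(d,\rho)}N(\phi_0,\delta,\alpha)\ \le\ C\,\mathcal R\big(d^2\log\rho\big). \tag{11}
$$

*In particular, for $\rho\ge d^2$,*

$$
\sup_{\phi_0\in\mathcal P(d,\rho)}N(\phi_0,\delta,\alpha)\ \asymp\ \frac{d^{4/3}(\log\rho)^{2/3}\log^{1/3}(1/\alpha)+\log(1/\alpha)}{\delta}.
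$$

*The lower bound holds even if the test need only detect changes with $v=0$, $H^2\ge\delta$ and $\mathrm{sKL}\le C\delta$.*

*Proof.* The upper bound follows from Proposition 2, since $\log(\rho/\delta)\le2\log\rho$.

For the lower bound take $M=\rho/(2d)$, so that $\log M\ge\frac12\log(\rho/d)$. If $\delta\le1/2000$, take $\theta=500\delta$. Lemma 1 gives the required magnitudes, together with $\rho(\phi_0)^2\le\rho^2/4+d/\theta\le\rho^2$. Proposition 3 then gives the bound.

If $\delta>1/2000$, take the product of $2000$ copies of (6), each of dimension $\lfloor d/2000\rfloor$ and with $\theta=1/4$. Fill the remaining coordinates with standard Gaussians, and apply the same $g_W$ to every copy. Then $H^2\ge1-e^{-1}>\delta$ and $\mathrm{sKL}\le1500$. The squared resolution is at most $d(M^2d+8000)\le\rho^2$. One sample of the product amounts to $2000$ samples of (6), so Proposition 3 applies at the cost of a constant factor. ∎

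**Corollary 1.** *Let $d,\rho,\delta$ be as in Theorem 1, and let $\gamma\ge(d/\delta)^6$. Consider the smallest delay that a detector with average run length at least $\gamma$ can guarantee for all changes with $H^2\ge\delta$. Its supremum over $\mathcal P(d,\rho)$ satisfies the bounds (11), with $\ell=\log\gamma$.*

*Proof.* For the upper bound, run the test of Proposition 2 with $\alpha=1/\gamma$ on consecutive disjoint windows of size $n$. The average run length is at least $\gamma$. The delay is at most $n+n/(1-\alpha)\le3n$.

For the lower bound we use a conditioning argument of Lai [15]. Take the density constructed in Theorem 1 for $\alpha=\gamma^{-1/2}$, and let $n$ be the integer part of the lower bound in (11). We may assume $c\le1/12$, so that $n\le2c(d^2/\delta)\log\gamma\le\sqrt\gamma$.

Under no change, there is a $j\ge0$ with $P(\hat\tau>jn)>0$ and

$$
P\big(\hat\tau\le(j+1)n\mid\hat\tau>jn\big)\le\alpha,
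$$

since otherwise $E\hat\tau<n/\alpha\le\gamma$. Simulate the first $jn$ steps conditionally on no alarm, and then feed the detector a window of $n$ samples. This is a level-$\alpha$ test, so it misses some change with probability greater than $1/2$. For that change and $\tau=jn+1$, the delay is at least $n/2$. ∎

### 3.6 Discussion

When $\rho=8d$, the two sides of (11) differ by at most a factor of order $(\log d)^{2/3}$, so the exponent is still $4/3$. When $\rho\ge d^2$, Corollary 1 shows that the classical dimension-free delay $O(\log\gamma/\delta)$ is attainable throughout $\mathcal P(d,\rho)$ if and only if $\log\gamma\gtrsim d^2\log\rho$.

Proposition 1 is not specific to Euclidean space. For a finite group, the uniform weight satisfies (2) with $D=\log|G|$. After batching, $O(\mathcal R(\log|G|))$ samples therefore suffice for any positive density. The lower bound in Theorem 1 shows that the exponent $2/3$ in Proposition 1 cannot be improved.

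The construction also shows that replacing the log-likelihood by a better feature of individual samples cannot repair the signal-to-noise ratio of [2]. Take $L=\lfloor d/16\rfloor$, $M=4$ and $\theta=1/4$ in (6), and let $F\in L^2(\phi_0)$ be any nonconstant feature. The function $W\mapsto E_{\phi_W}F-E_{\bar\phi}F$ is continuous and odd on a connected set, so it vanishes at some $W$. For that change, which has constant magnitude, Cauchy–Schwarz and (9) give

$$
\frac{(E_{\phi_0}F-E_{\phi_W}F)^2}{\operatorname{var}_{\phi_0}F+\operatorname{var}_{\phi_W}F}\le\chi^2(\bar\phi,\phi_0)\le\frac C{d^2}.
$$

A window average of $F$ thus needs order $d^2$ samples to reach a constant signal-to-noise ratio. On the same distribution, our test needs $O(d^{4/3}\log^{2/3}d)$ samples.

## 4 Gaussian Datastreams and Gaussian Mixtures

Theorem 1 concerns the worst distribution. We now prove a linear lower bound for each individual Gaussian mixture satisfying mild conditions. Since a spherically symmetric density is unaffected by rotations, some asymmetry is needed. With $\mathcal L=\log\phi_0$, we measure it by

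$$
\Gamma(x)=|x|^2|\nabla\mathcal L(x)|^2-\big(x'\nabla\mathcal L(x)\big)^2 .
$$

For $\mathcal N(0,\Sigma)$, one has $E\Gamma=\operatorname{tr}\Sigma\,\operatorname{tr}\Sigma^{-1}-d^2$.

**Theorem 2.** *Let $\phi_0$ be a finite or infinite mixture of Gaussians $\mathcal N(\mu,\Sigma)$ with $I\preceq\Sigma\preceq KI$ and $|\mu|^2\le Kd$. Assume that $E\mu\mu'\preceq KI$ under the mixing distribution, and that $E_{\phi_0}\Gamma\ge d^2/K$. Let $d\ge d_0(K)$ and $0<\delta\le1$. For every level-$\alpha$ test on $n$ samples, there is a rotation with $\mathrm{sKL}(\phi_0,\phi_1)=\delta$ against which the power is at most*

$$
\alpha+C(K)\,\delta\,\big(\sqrt{n/d}+n/d\big).
$$

Second derivatives of the power function are a classical criterion of local optimality [16, 17]. We turn a bound on them into a bound at a prescribed magnitude by a maximum principle.

*Proof.* Constants here may depend on $K$. For $i<j$ let $R_{ij}=x_i\partial_j-x_j\partial_i$, and put

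$$
s_{ij}=\frac{R_{ij}\phi_0}{\phi_0},\qquad \eta=\sum_{i<j}\frac{R_{ij}^2\phi_0}{\phi_0},\qquad \mathcal I=E[ss'].
$$

Both $s$ and $\eta$ have mean zero, and $|s|^2=\Gamma$. We first show that

$$
\|\eta\|_{L^2(\phi_0)}\le Cd^{3/2},\qquad \|\Gamma\|_{L^2(\phi_0)}\le Cd^2,\qquad \|\mathcal I\|_F\le Cd. \tag{12}
$$

The functions $s$ and $\eta$ are posterior averages of the same functions for the components. By Jensen's inequality, it suffices to bound the latter and average.

For one component, put $\xi=\Sigma^{-1}(x-\mu)$. Direct differentiation gives $\Gamma\le|x|^2|\xi|^2$ and

$$
\eta=|x|^2\big(|\xi|^2-\operatorname{tr}\Sigma^{-1}\big)-x'\xi\,(x'\xi-d+1)+x'\Sigma^{-1}x .
$$

In $L^4$, the quantities $|x|^2$, $|\xi|^2$ and $x'\xi$ are $O(d)$, while $|\xi|^2-\operatorname{tr}\Sigma^{-1}$ and $x'\xi-d$ are $O(\sqrt d)$. This proves the first two bounds.

For skew-symmetric $A$, the variable $\sum_{i<j}A_{ij}s_{ij}=-x'A\xi$ is centered and has variance at most $|A\mu|^2+2K\|A\|_F^2$. Averaging over the components gives $\|\mathcal I\|_{\rm op}\le6K$. Since $\mathcal I$ has fewer than $d^2$ rows, (12) follows.

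For a function $F$ on $SO(d)$, define

$$
\Delta F(Q)=\sum_{i<j}\partial_t^2F(e^{tE_{ij}}Q)\big|_{t=0},\qquad E_{ij}=e_je_i'-e_ie_j'.
$$

Gaussian tails justify all differentiations under the integral below, and make $\mathrm{sKL}(\phi_0,\phi_0\circ Q)$ continuous in $Q$.

Let $\beta(Q)$ be the power of the test against $\phi_0\circ Q$. Differentiating the product density and using (12), we obtain, uniformly in $Q$,

$$
\begin{aligned}
|\Delta\beta(Q)|&\le E_{\phi_0}\Big|\sum_k\eta(x_k)+\sum_{k\ne l}s(x_k)'s(x_l)\Big|\\
&\le\sqrt n\,\|\eta\|_2+\sqrt2\,n\|\mathcal I\|_F\ \le\ Cd^2\big(\sqrt{n/d}+n/d\big).
\end{aligned} \tag{13}
$$

Let $\mathcal A(Q)=1-H^2(\phi_0,\phi_0\circ Q)$ and $r(x)=\sqrt{\phi_0(Q'x)/\phi_0(x)}$. Differentiating $\sqrt{\phi_0}$ gives

$$
\Delta\mathcal A(Q)=E_{\phi_0}\big[r\,(\eta/2-\Gamma/4)\big].
$$

On the compact set $\Omega=\{Q:\mathrm{sKL}(\phi_0,\phi_0\circ Q)\le\delta\}$ we have $E[(r^2-1)\log r^2]\le1$. The integrand is nonnegative, so $P(r<e^{-t})\le1/t$ for $t\ge1$. For a sufficiently large constant $t$, it follows that

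$$
E[r\Gamma]\ge e^{-t}\big(E\Gamma-\|\Gamma\|_2/\sqrt t\big)\ge cd^2 .
$$

Also $|E[r\eta]|\le\|\eta\|_2\le Cd^{3/2}$. Thus $\Delta\mathcal A\le-cd^2$ on $\Omega$ when $d\ge d_0(K)$.

By (13), the choice $\lambda=C(\sqrt{n/d}+n/d)$ makes $\Delta(\beta+\lambda\mathcal A)<0$ throughout $\Omega$. A minimizer $Q$ of $\beta+\lambda\mathcal A$ over $\Omega$ therefore cannot be a local minimizer on $SO(d)$, so it satisfies $\mathrm{sKL}=\delta$. Comparing it with the identity gives

$$
\beta(Q)\le\beta(I)+\lambda\big(1-\mathcal A(Q)\big)\le\alpha+\lambda\delta/8. \qquad ∎
$$

Power $1/2$ therefore requires $n\ge c(K)\,d/\delta$. On these mixtures, the linear loss that [2] found for the log-likelihood applies to every detector.

## 5 Conclusions

The worst-case cost of detecting a rigid motion of given magnitude grows as $d^{4/3}$, up to the logarithmic dependence on resolution described in Theorem 1. This holds both for window tests and for sequential detectors. On well-conditioned Gaussian mixtures that are far from spherical, a linear cost is unavoidable.

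These results concern sample size and delay. Our detector requires knowledge of $\phi_0$ and an integral over the Euclidean group, and we do not claim that it can be computed efficiently. The lower bounds hold a fortiori when $\phi_0$ must be estimated. It remains open to close the logarithmic gap when $\rho=d^{1+o(1)}$, and to find the best exponent achievable in polynomial time.

## Appendix: Magnitude and Resolution of the Construction

We prove Lemma 1.

*Divergence.* We have $\Psi^-/\Psi\in[2/3,2]$ and $\sigma\in[1/2,3/2]$, so $\phi_W/\phi_0\in[1/3,3]$. Also $\int|\phi_W-\phi_0|\le2\theta$. Hence $\mathrm{sKL}\le2\theta\log3\le3\theta$.

*Hellinger distance.* The marginal of $(a,b,y)$ is standard Gaussian under $\phi_0$. Under $\phi_W$, its density relative to that Gaussian is $1+fS_W/2$. For $|u|\le1/4$ we have $\frac12(\sqrt{1+u}-1)^2\ge u^2/9$. By data processing, $H^2\ge E_\nu f^2\cdot E_\nu S_W^2/36$. Gaussian integration gives

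$$
E_\nu f^2=\frac{\omega}{4\sqrt{2+\omega^2}}\ge\frac\theta3,\qquad E_\nu S_W^2=\frac{1-(1+4M^2)^{-R/2}}2\ge\frac14 .
$$

Thus $H^2\ge\theta/432$.

*Second moment.* Every term in the expansion of $\Psi-1$ is odd in some $z_i$. Hence $E_{\phi_0}|x|^2=E_\nu|x|^2=d$.

*Fisher information.* Put $F=1-f+f\Psi$, so that $J\le2d+2E_\nu[|\nabla F|^2/F]$. For the coordinates $(b,z)$, Cauchy–Schwarz gives

$$
\frac{|\nabla_{b,z}F|^2}{F}\le f\sum_j\lambda_j\Pi_j\,|\nabla\log\Pi_j|^2 .
$$

Let $\zeta_i=\cos(Mb'z_i)/(2\sigma(z_i))\in[-1,1]$. Then $\nabla_{z_i}\log\Pi_j=M\zeta_ib$ for $i\le j$, and $\nabla_b\log\Pi_j=M\sum_{i\le j}\zeta_iz_i$. Under the density $\nu\Pi_j$ and conditionally on $b$, the vectors $\zeta_iz_i$ are independent and centered, with second moments at most $R$. These coordinates therefore contribute at most $2\theta M^2LR\le M^2d/32$.

For the coordinate $a$, use $|\Psi-1|/F\le1/f$ and $E_\nu|\Psi-1|\le2$. Its contribution is at most

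$$
2E_\nu\frac{(\partial_af)^2}{f}\le\frac{2\theta}{\omega^2}\le\frac1{2\theta},
$$

since $\omega\ge2\theta$. Altogether, $J\le2d+M^2d/16+1/\theta\le M^2d+1/\theta$. ∎
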